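\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{dfn}[theorem]{Definition}

\title{Budget minimization with precedence constraints:\\
a dichotomy for hereditary classes of weighted\\ $S_{1,t,t}$-free bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bipartite graph ordering problem, items are bought and sold one at a time, each sale requires certain purchases, and the goal is to minimize the capital needed. Rafiey, Kinne, Ma\v nuch and Rafiey solved the weighted problem in polynomial time on three classes of graphs, and asked for a classification of the polynomial and NP-complete classes.

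We give this classification for all hereditary classes of bipartite graphs that exclude a subdivided claw $S_{1,t,t}$, and so for all that exclude a path. With integer weights written in binary, the problem on such a class is NP-complete if the class contains every spider with legs of length three, and is solvable in polynomial time otherwise. In particular it is polynomial on $P_7$-free graphs and NP-complete on $P_8$-free graphs and on trees. We also determine its complexity on $F$-free bipartite graphs for all but three connected graphs $F$.

The polynomial cases follow from one general strategy, which also handles convex graphs and all three weighted classes of Rafiey et al.
\end{abstract}

\section{Motivation and Introduction}

\paragraph{Sequencing under a Budget}
Suppose that some jobs consume a resource, others release it, and the jobs are subject to precedence constraints. The amount of the resource needed at the start depends on the order of the jobs. Finding the best order is known as sequencing to minimize maximum cumulative cost \cite{AK78,GJ79}. The general case reduces to the case in which every constraint puts a consuming job before a releasing job \cite{GHKW19}, and this is the case we study.

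\paragraph{The Problem}
The input is a bipartite graph $H=(B,S)$ on $V=B\cup S$, with $n=|V|$, and integer weights written in binary. A \emph{bought} vertex $b\in B$ has weight $w(b)>0$ and a \emph{sold} vertex $s\in S$ has weight $w(s)\le0$. An \emph{ordering} lists the vertices so that each sold vertex comes after all its neighbors. Its \emph{budget} is the largest total weight of a prefix, the empty prefix included. The \emph{bipartite graph ordering problem} \cite{RKMR15} asks for an ordering of minimum budget. Its decision version asks whether budget $K$ suffices.

A restriction to a class of graphs leaves the bipartition and the weights free. Our time bounds omit a factor polynomial in the length of the weights.

\paragraph{Applications}
The budget is the capital a producer needs when products share their inputs. It is also the energy barrier of a direct path between two RNA structures, where a bond can be formed only after the bonds crossing it are broken \cite{MTSC09}. Peak memory scheduling of computation graphs can be expressed in the same terms \cite{JPSVW23}.

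\paragraph{Previous Work}
The problem is NP-complete \cite{GJ79,MTSC09}. The main theorem of Rafiey, Kinne, Ma\v nuch and Rafiey \cite[Theorem 1.2]{RKMR15} gives polynomial algorithms for bipartite permutation graphs, trivially perfect bipartite graphs and co-bipartite graphs (the bi-complement reducible graphs of \cite{GV97}). It also covers trees, but only with weights $\pm1$. Those authors propose a dichotomy between polynomial and NP-complete classes as the long-term goal.

Gottschau, Happach, Kaiser and Waldmann \cite{GHKW19} extended the first case to convex graphs. Series-parallel constraints were solved much earlier \cite{AK78,MS79}. For weights $\pm1$, Bulteau, Marchand and Ponty \cite{BMP21} related the problem to directed pathwidth, and with Boury \cite{BBMP} they treated RNA instances with bounded branching. Jin, Purohit, Svitkina, Vee and Wang \cite{JPSVW23} proved that every instance has a dominant schedule. In the related pebbling model they solved series-parallel graphs of bounded out-degree and proved strong NP-hardness on out-trees. We know of no earlier polynomial algorithm for $P_7$-free graphs and of no earlier dichotomy over hereditary classes.

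\subsection{Our Results}

A graph is \emph{$F$-free} if it has no induced copy of $F$, and a class is \emph{hereditary} if it is closed under induced subgraphs. We write $P_t$ for the path on $t$ vertices, $+$ for disjoint union and $sF$ for $s$ disjoint copies of $F$. The tree $S_{a,b,c}$ consists of three paths, with $a$, $b$ and $c$ edges, that share one end. A \emph{spider} always means a tree made of paths with three edges that share one end.

\paragraph{A Dichotomy}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a hereditary class of bipartite graphs such that $S_{1,t,t}\notin\mathcal G$ for some $t\ge1$. If $\mathcal G$ contains every spider, then the bipartite graph ordering problem on $\mathcal G$ is NP-complete. Otherwise it can be solved in polynomial time, for arbitrary weights.
\end{theorem}

The hypothesis holds for every hereditary class that excludes a path. With one more hard family we obtain a nearly complete answer for a single forbidden graph.

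\begin{theorem}\label{thm:F}
Consider the problem on $F$-free bipartite graphs, for a fixed graph $F$.
\begin{itemize}
\item[(a)] It is polynomial if $F$ is an induced subgraph of $S_{1,3,3}+sP_2$ or of $sP_3$ for some $s$.
\item[(b)] It is NP-complete if $F$ is an induced subgraph of neither $S_{2,3,3}+sP_2$ nor $sP_3$, for any $s$.
\end{itemize}
In particular, on $P_t$-free bipartite graphs it is polynomial for $t\le7$ and NP-complete for $t\ge8$.
\end{theorem}

The connected graphs $F$ left open are $S_{2,2,2}$, $S_{2,2,3}$ and $S_{2,3,3}$. Trivially perfect bipartite graphs are those with no induced $P_6$ or $C_6$, and co-bipartite graphs are defined by forbidding $P_7$ and two further graphs \cite[Lemma 5.2]{RKMR15}. Both are therefore proper subclasses of the $P_7$-free bipartite graphs.

\paragraph{Polynomial-time Cases}
The algorithm behind Theorem \ref{thm:main} applies more widely. Call two vertex sets \emph{apart} if they are disjoint and no edge joins them. Let $C$ be a non-empty connected vertex set. A \emph{leg} of $C$ is a path $xyz$ outside $C$ in which $x$ has a neighbor in $C$, while $y$ and $z$ have none. The \emph{leg number} of $H$ is the largest number of pairwise apart legs of one connected set. Let $\pi(H)$ be the number of distinct closed neighborhoods $N[P]$ of induced paths $P$ of $H$.

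\begin{theorem}\label{thm:legs}
For every fixed $\tau\ge2$, the problem can be solved in time $\pi(H)^{O(\tau)}n^{O(\tau^3\log\tau)}$ on bipartite graphs $H$ of leg number at most $\tau$.
\end{theorem}

Section \ref{sec:convex} shows that the same strategy handles convex graphs, which include the bipartite permutation graphs. It thus covers every weighted case of \cite[Theorem 1.2]{RKMR15}.

\paragraph{Weighted Trees}
Unless P${}={}$NP, the restriction on the weights in the tree case of \cite{RKMR15} cannot be removed.

\begin{cor}\label{cor:trees}
The problem is polynomial on forests of bounded leg number, and in particular on trees whose vertices all lie within distance two of one path. It is NP-complete on trees of maximum degree three whose vertices all lie within distance three of one path.
\end{cor}

Our hardness results use large weights. They do not show hardness for weights $\pm1$.

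\section{Some Hard Classes of Bipartite Graphs}\label{sec:hard}

We start with a short reduction that explains the role of legs. If the first vertex of a leg must be bought, we can either stop there or finish the leg. Finishing may lower the current weight but needs more capital for a moment. Many such choices form a knapsack problem.

\begin{lemma}\label{lm:hard}
The problem is NP-complete on each of the following classes:
(a) spiders;
(b) trees of maximum degree three whose vertices all lie within distance three of one path;
(c) $S_{3,3,3}$-free bipartite graphs of maximum degree three.
\end{lemma}

\begin{proof}
Membership in NP is clear. We reduce from \textsc{Subset Sum} \cite{GJ79}: given positive integers $a_1,\dots,a_k$ with sum $A$ and a target $1\le\theta\le A$, is there a set $Q$ of indices with $a(Q)=\theta$?

The graph consists of a connected set $C$ and pairwise apart legs $x_iy_iz_i$, $0\le i\le k$. For (a), $C$ is one vertex. For (b) and (c), $C$ is a path $c_1\dots c_{4k+4}$. In (b) we join $x_i$ to $c_{4i+1}$, and in (c) to both $c_{4i+1}$ and $c_{4i+3}$. The last graph is $S_{3,3,3}$-free. Indeed, the center of a copy cannot be $x_i$, since $z_i$ is a leaf, and a copy centered at $c_{4i+1}$ or $c_{4i+3}$ would contain the $4$-cycle through $x_i$. In each case we choose the bipartition with all $x_i,z_i\in B$.

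Let $C'=C\cup\{x_0\}$ and $M=2A+1$. A vertex of degree $d$ in $H[C']$ gets weight $Md$ if it is bought and $-Md$ if it is sold. We then add $M$ to $w(x_0)$. For any prefix $Y$ of an ordering,
\begin{equation}\label{eq:C}
w(Y\cap C')=M\cdot\bigl(|Y\cap\{x_0\}|+\text{number of edges between $Y\cap C'$ and $C'\setminus Y$}\bigr).
\end{equation}
Put $g=w(B\cap C')+2A$ and $K=g+\theta$, and set
\[
w(x_i)=2a_i,\quad w(y_i)=-g,\quad w(z_i)=g-a_i\qquad(1\le i\le k),
\]
\[
w(y_0)=-K,\qquad w(z_0)=K-M-2A+\theta .
\]
All signs are as required, because $w(B\cap C')\ge2M$.

Suppose $a(Q)=\theta$. Process $x_i,z_i,y_i$ for each $i\in Q$ in turn; the weight stays at most $\theta+g=K$. Buy the other $x_i$ with $i\ge1$, reaching weight $2A-\theta$. Process $B\cap C'$ and then $S\cap C'$; the weight stays at most $g$ and ends at $M+2A-\theta$. Now $z_0$ raises it to $K$ and $y_0$ lowers it to $0$. Each remaining pair $z_i,y_i$ needs less than $g$ and has negative total weight. So budget $K$ suffices.

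Conversely, take an ordering of budget at most $K$, and let $Y$ be the prefix just before $y_0$. It contains $x_0$ and $z_0$. Every leg with $i\ge1$ contributes a non-negative weight to every prefix. Hence $w(Y\cap C')\le K-w(z_0)<2M$, and \eqref{eq:C} gives $C'\subseteq Y$. Thus $Y$ contains every $x_i$. Let $Q=\{i\ge1:y_i\in Y\}$. Then
\[
K\ge w(Y)\ge w(z_0)+M+2A-a(Q),
\]
so $a(Q)\ge\theta$. Just before the last $y_i$ with $i\in Q$ is sold, the weight is at least $a(Q)+g$. So $a(Q)\le\theta$ as well.
\end{proof}

\section{Definitions and Concepts}\label{sec:def}

For $X\subseteq V$ we write $N(X)=\bigcup_{x\in X}N(x)$, $N[X]=X\cup N(X)$ and $\partial X=N(X)\setminus X$.

We first remove ties. Number the vertices $v_1,\dots,v_n$, and replace $w(v_i)$ by $2^{n+2}w(v_i)+2^i$ if $v_i\in B$ and by $2^{n+2}w(v_i)-2^i$ if $v_i\in S$. The added terms change the weight of a set by less than $2^{n+1}$, so an ordering that is optimal for the new weights is optimal for the old ones. Now sold vertices have negative weight, and \emph{distinct sets have distinct weights}, as one sees from the least index in their symmetric difference. We use these weights from here on, and call sets lighter or heavier accordingly.

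A set $Y\subseteq X$ is an \emph{ideal of $X$} if $N(Y\cap S)\cap X\subseteq Y$. An \emph{ideal} is an ideal of $V$. Ideals of $X$ are closed under union and intersection. An \emph{ordering of $X$} is a list $\rho$ of its vertices in which each prefix $\rho_r$, the set of the first $r$ vertices, is an ideal of $X$. Put
\[
bg(\rho)=\max_{0\le r\le|X|}w(\rho_r),\qquad \Phi(\rho)=\sum_{r=0}^{|X|}2^{w(\rho_r)} .
\]
For distinct lists $\rho,\rho'$, possibly on different sets, $\Phi(\rho)<\Phi(\rho')$ holds if and only if the heaviest set that is a prefix of exactly one of them is a prefix of $\rho'$. So values of $\Phi$ are distinct and can be compared in polynomial time.

\begin{dfn}
The \emph{canonical ordering} $\sigma$ is the ordering of $V$ that minimizes $\Phi$.
\end{dfn}

By the comparison rule, $\sigma$ has minimum budget. Our algorithms compute it.

\emph{Reversal} exchanges $B$ and $S$, negates the weights and reverses all lists. It replaces ideals by their complements, and multiplies the value $\Phi$ of every ordering of $X$ by $2^{-w(X)}$. It therefore takes the canonical ordering to the canonical ordering.

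\begin{lemma}\label{lm:exchange}
Fix an index $p$, and for each $r\ne p$ let $Y_r$ be a set with $w(Y_r)\le w(\sigma_r)$. There is no ordering of $V$ in which every prefix is either one of the $Y_r$ or lighter than $\sigma_p$.
\end{lemma}

\begin{proof}
The prefixes lighter than $\sigma_p$ have distinct integer weights, so they contribute less than $2^{w(\sigma_p)}$ to $\Phi$. The others contribute at most $\sum_{r\ne p}2^{w(\sigma_r)}$. The total is less than $\Phi(\sigma)$.
\end{proof}

When we apply this lemma, $Y_r=\sigma_r$ unless we say otherwise. The next proof is a standard uncrossing argument; compare \cite{BS91,T11,JPSVW23}.

\begin{lemma}\label{lm:lightest}
For $a\le b$, the lightest ideal $M$ with $\sigma_a\subseteq M\subseteq\sigma_b$ is a prefix of $\sigma$.
\end{lemma}

\begin{proof}
Otherwise some prefix is incomparable with $M$; let $\sigma_p$ be the heaviest one. Between $\sigma_a$ and $\sigma_b$, replace the prefixes by the sets $\sigma_r\cap M$ followed by the sets $\sigma_r\cup M$, omitting repetitions. This gives an ordering. If $\sigma_r$ is comparable with $M$, its two sets are $\sigma_r$ and $M$. If it is not, both sets are heavier than $M$ and their weights add up to $w(\sigma_r)+w(M)$. Then both, and also $M$, are lighter than $\sigma_r$. This contradicts Lemma \ref{lm:exchange}.
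\end{proof}

\begin{dfn}
A pair $(i,j)$ with $0\le i<j\le n$ is a \emph{segment} if every $\sigma_r$ with $i<r<j$ is heavier than both $\sigma_i$ and $\sigma_j$. We identify it with the list of the vertices in positions $i+1,\dots,j$, and write
\[
I=\sigma_i,\qquad J=\sigma_j,\qquad D=J\setminus I .
\]
The segment is \emph{long} if $|D|\ge2$.
\end{dfn}

Segments depend on the unknown ordering $\sigma$. The next notion records some properties of segments that can be tested. It is a relative of the irreducible intervals of \cite{GHKW19}.

\begin{dfn}\label{def:block}
An ordering $\rho$ of a non-empty set $D$, with first vertex $u$ and last vertex $v$, is a \emph{block} if every ideal $Y$ of $D$ satisfies
\[
w(Y)\ge\min(0,w(D)),\qquad w(Y)\ge0\ \text{ if }v\notin Y,\qquad w(Y)\ge w(D)\ \text{ if }u\in Y .
\]
Its \emph{weight} is $w(D)$ and its \emph{height} is $h(\rho)=bg(\rho)-\max(0,w(D))\ge0$.
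\end{dfn}

Each condition asks for a lightest ideal with at most one vertex prescribed, which is a minimum cut computation \cite{P76}. So blocks can be recognized in polynomial time.

\begin{lemma}\label{lm:block}
Every segment is a block, and the vertex set of a block is connected.
\end{lemma}

\begin{proof}
The three conditions follow from Lemma \ref{lm:lightest} with $(a,b)=(i,j)$, $(i,j-1)$ and $(i+1,j)$. Suppose that the vertex set $D$ of a block splits into non-empty sets $D_1\ni u$ and $D_2$ that are apart. Both are ideals of $D$. From $w(D_1)>w(D)$ we get $w(D_2)<0$, so $v\in D_2$. Then $w(D_1)>0$, and so $w(D_2)<\min(0,w(D))$, a contradiction.
\end{proof}

A long segment begins with a bought vertex and ends with a sold one. Let $b^*$ be its \emph{last} bought vertex and $s^*$ its \emph{first} sold vertex. Put
\[
R=(S\cap I)\cup(B\setminus J).
\]
Since $I$ and $J$ are ideals, $R$ and $D$ are apart, $B\cap\partial D\subseteq I$, and $S\cap\partial D$ is disjoint from $J$.

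\begin{lemma}\label{lm:tidy}
For a long segment, every vertex of $(S\setminus J)\cup(B\cap I)$ has a neighbor in $R\cup\{b^*,s^*\}$.
\end{lemma}

\begin{proof}
Suppose that $s\in S\setminus J$ has no such neighbor, and let $b^*$ be in position $p$. All neighbors of $s$ precede $b^*$, so we may move $s$ to the place just before $b^*$. The new prefixes are sets $\sigma_r\cup\{s\}$ with $r\ge p-1$. The first two are lighter than $\sigma_p$, and each later one is no heavier than $\sigma_r$. This contradicts Lemma \ref{lm:exchange}. The case of $B\cap I$ follows by reversal.
\end{proof}

Even in a star there are exponentially many connected sets, so we do not try to guess $D$. We guess the following coarser object.

\begin{dfn}
A \emph{guide} for a long segment is a set $U\subseteq V$ such that
\begin{itemize}
\item[(G1)] $U\cap R=\emptyset$;
\item[(G2)] $U\supseteq\partial D\cup N(b^*)\cup N(s^*)$;
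\item[(G3)] every edge of $H[D]$ has an end in $U$.
\end{itemize}
\end{dfn}

A guide need not contain $D$, and it may contain many vertices outside $D$. Since $R$ is independent and apart from $D$, every subset of $D\cup N(D\cup R)$ satisfies (G1).

\begin{theorem}\label{thm:general}
Given a family $\mathcal U$ of vertex sets that contains a guide for every long segment, the canonical ordering can be computed in time polynomial in $n$ and $|\mathcal U|$.
\end{theorem}

This theorem holds for all bipartite graphs and is proved in Section \ref{sec:general}. The next three sections apply it. The division into a short list of approximate sets and a generic algorithm resembles the container method of \cite{ACPRS21}.

\section{Polynomial Time Algorithm for Graphs with Few Legs and Few Path Neighborhoods}\label{sec:legs}

In this section $H$ has leg number at most $\tau$, where $\tau\ge2$. We show that boundedly many paths and vertices determine a guide.

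\begin{lemma}\label{lm:paths}
For every non-empty connected set $D$ there is a connected set $\Lambda\subseteq D$, the union of at most $\tau$ induced paths, such that every vertex of $D$ is within distance four of $\Lambda$ in $H[D]$.
\end{lemma}

\begin{proof}
We work in $H[D]$. Fix a root, and let the depth of a vertex be its distance from the root. Start with $\Lambda$ equal to the root. While some vertex is at distance more than four from $\Lambda$, choose a deepest such vertex $q_j$ and add a shortest path $Q_j$ from the root to $q_j$. The depths of $q_1,q_2,\dots$ are non-increasing and at least five.

Let $L_j$ consist of the last three vertices of $Q_j$. We claim that $L_j$ and $Q_i$ are apart for $i\ne j$. For $i<j$ this holds because $q_j$ is at distance more than four from $Q_i$. For $i>j$, a vertex of $Q_i$ in $N[L_j]$ has depth at least $\mathrm{depth}(q_j)-3\ge\mathrm{depth}(q_i)-3$. It is thus within distance three of $q_i$. Then $q_i$ is within distance four of $Q_j$, a contradiction.

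So the $L_j$ are pairwise apart legs of the connected set $\bigcup_j(Q_j\setminus L_j)$, and at most $\tau$ paths are added.
\end{proof}

We use the $\varepsilon$-net theorem \cite{HW87}: if a family of subsets of a finite probability space has VC-dimension at most $d$, where $d\ge1$, and each member has measure at least $\varepsilon\in(0,1/2]$, then some set of $O((d/\varepsilon)\log(d/\varepsilon))$ points meets every member.

\begin{lemma}\label{lm:net}
Let $X\subseteq V$, and for each $x\in X$ let $A(x)$ be a set of two neighbors of $x$. Suppose that there are no $x_0,\dots,x_\tau\in X$ with $x_j\notin N(A(x_i))$ for all $i\ne j$. Then $X\subseteq N(T)$ for some $T\subseteq\bigcup_{x\in X}A(x)$ of size $O(\tau^3\log\tau)$.
\end{lemma}

\begin{proof}
Assume $X\ne\emptyset$. Let $A=\bigcup_xA(x)$ and $\varepsilon=1/(2\tau(\tau+1))$. Draw $x_0,\dots,x_\tau$ independently from any distribution $\mu$ on $X$. Some pair $i\ne j$ always has $x_j\in N(A(x_i))$, so $x_1\in N(A(x_0))$ with probability at least $2\varepsilon$. Hence $\mu(N(a))\ge\varepsilon$ for some $a\in A$. By the minimax theorem there is a distribution $\nu$ on $A$ with $\nu(N(x))\ge\varepsilon$ for every $x\in X$.

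It remains to bound the VC-dimension of the neighborhoods by $\tau+1$. Suppose that they shatter a set $\{c,y_0,\dots,y_\tau\}$ of $\tau+2$ vertices. This set has a common neighbor, so it lies on one side of $H$. For each $i$ there are vertices $x'_i$ and $z_i$ whose neighborhoods meet it in exactly $\{c,y_i\}$ and $\{y_i\}$. The paths $x'_iy_iz_i$ are $\tau+1$ pairwise apart legs of $\{c\}$, a contradiction.
\end{proof}

\begin{lemma}\label{lm:guide}
Every long segment has a guide $N[\Lambda]\cup N(T)$, where $\Lambda$ is a union of at most $\tau$ induced paths and $|T|=O(\tau^3\log\tau)$.
\end{lemma}

\begin{proof}
The set $D$ is connected by Lemma \ref{lm:block}. Take $\Lambda$ from Lemma \ref{lm:paths}. For $x\in D$ let $\delta(x)\le4$ be its distance from $\Lambda$ in $H[D]$. For $x\in\partial D$ let $\delta(x)=1+\min\{\delta(v):v\in N(x)\cap D\}$. The vertices with $\delta\le1$ lie in $N[\Lambda]$.

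Call $x\in N[D]$ a \emph{target} if $\delta(x)\ge2$ and one of the following holds:
\begin{itemize}
\item $x\in D$ and $x$ has a neighbor $y(x)\in D$ with $\delta(y(x))\ge\delta(x)$;
\item $x\in\partial D$ and $x$ has a neighbor $y(x)\in R$.
\end{itemize}
A target also has a neighbor $f(x)\in D$ with $\delta(f(x))=\delta(x)-1$. Put $A(x)=\{f(x),y(x)\}$.

Fix $d\in\{2,3,4,5\}$ and a side of $H$, and let $X$ be the set of targets on that side with $\delta=d$. The set $C=\{v\in D:\delta(v)\le d-2\}$ is connected, and $f(x)\,x\,y(x)$ is a leg of $C$ for each $x\in X$. Suppose that $x,x'\in X$ satisfy $x\notin N(A(x'))$ and $x'\notin N(A(x))$. Then their legs are disjoint. They are also apart, since $x,x'$ lie on one side and $A(x)\cup A(x')$ lies on the other. So Lemma \ref{lm:net} applies to $X$.

Let $T\subseteq D\cup R$ consist of $b^*$, $s^*$ and the eight sets given by that lemma. Then $U=N[\Lambda]\cup N(T)$ contains every target. It satisfies (G1) because $U\subseteq D\cup N(D\cup R)$. By Lemma \ref{lm:tidy}, a vertex of $\partial D$ outside $N[\Lambda]\cup N(b^*)\cup N(s^*)$ is a target, which gives (G2). If $xy$ is an edge of $H[D]$ with $\delta(x)\le\delta(y)$, then $x$ lies in $N[\Lambda]$ or is a target. This gives (G3).
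\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:legs}]
We first list the sets $N[P]$. Give an induced path $P$ with last vertex $v$ the state $(N[P-v],v)$. There are at most $n(\pi(H)+1)$ states. A path with state $(X,v)$ has closed neighborhood $X\cup N[v]$. It extends to an induced path by $v'$ exactly when $v'\in N(v)\setminus X$, and the new state is $(X\cup N[v],v')$. A search from the states $(\emptyset,v)$ therefore finds all the sets in time polynomial in $n$ and $\pi(H)$.

We can now list the $\pi(H)^{\tau}n^{O(\tau^3\log\tau)}$ sets of the form in Lemma \ref{lm:guide} and apply Theorem \ref{thm:general}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trees}]
A forest has $\pi(H)\le n^2$. A tree of leg number at least three contains $S_{3,3,3}$, and then no path is within distance two of all three leaves of that subtree. The claims now follow from Theorem \ref{thm:legs} and Lemma \ref{lm:hard}(b).
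\end{proof}

\section{Polynomial Time Algorithm for $S_{1,t,t}$-free Graphs without Large Spiders}\label{sec:claw}

We bound the two parameters of Theorem \ref{thm:legs} in turn.

\begin{lemma}\label{lm:ends}
Let $H$ be bipartite and $S_{1,t,t}$-free. Let $P$ be an induced path, and let $E$ consist of its first $t$ and last $t$ vertices (all its vertices, if it is short). If $x\in N[P]\setminus N[E]$, then $N(x)\subseteq N[P]$. Consequently $\pi(H)=O(n^{2t+3})$.
\end{lemma}

\begin{proof}
Write $P=q_1\dots q_m$. We may assume $x\notin P$. Let $q_a$ and $q_b$ be the first and last neighbors of $x$ on $P$, so that $t<a\le b\le m-t$. If $a=b$, then $x$ and $q_{a-t},\dots,q_{a+t}$ induce $S_{1,t,t}$. Hence $b\ge a+2$. A neighbor $y\notin N[P]$ of $x$ would give an induced $S_{1,t,t}$ with center $x$ and branches $y$, $q_a\dots q_{a-t+1}$ and $q_b\dots q_{b+t-1}$. This proves the first claim.

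There are $O(n^{2t+2})$ paths with $m\le2t+2$. For a longer path, let $Q$ be the component of $H-N[E]$ that contains $q_{t+2},\dots,q_{m-t-1}$. Applying the first claim along paths in $Q$ gives $N[Q]\subseteq N[P]$. So
\[
N[P]=N[E]\cup N[q_{t+1}]\cup N[q_{m-t}]\cup N[Q],
\]
and this set is determined by $E$, $q_{t+1}$, $q_{t+2}$ and $q_{m-t}$.
\end{proof}

\begin{lemma}\label{lm:ball}
Let $G$ be a bipartite graph with no induced spider with $k$ legs. Let $c$ be a vertex and $r\ge1$. There are at most $k^r$ pairwise apart paths $xyz$ whose vertices are at distances $r$, $r+1$, $r+2$ from $c$.
\end{lemma}

\begin{proof}
Take $m$ such paths. A vertex at distance $r-1$ from $c$ is adjacent to fewer than $k$ of their first vertices, since otherwise it is the center of a forbidden spider. This settles $r=1$.

For $r>1$, take a minimal set of vertices at distance $r-1$ that dominates the first vertices. It has at least $m/k$ members. Each member $f$ is adjacent to a first vertex $x$ that is adjacent to no other member. The corresponding paths $fxy$ are pairwise apart, so $m/k\le k^{r-1}$ by induction.
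\end{proof}

\begin{lemma}\label{lm:legbound}
An $S_{1,t,t}$-free bipartite graph with no induced spider with $k\ge2$ legs has leg number at most $k^{t+2}+k^{3t+1}$.
\end{lemma}

\begin{proof}
Let $C$ have $m$ pairwise apart legs $x_iy_iz_i$. We work in the graph induced by $C$ and these legs, and call the $z_i$ \emph{tips}. From any vertex outside a leg, the vertices of that leg are at distances $r,r+1,r+2$ for some $r\ge1$. By Lemma \ref{lm:ball}, a ball of radius $d\ge2$ contains at most $1+\sum_{r=1}^{d-2}k^r\le k^d$ tips.

Measure depth from a root in $C$. Discard the tips of depth at most $t+2$. Among the rest, choose greedily at least $(m-k^{t+2})/k^{2t}$ tips at pairwise distance more than $2t$. For each chosen tip $z_i$ fix a shortest path $Q_i$ from the root.

Consider two chosen tips with $\mathrm{depth}(z_i)\ge\mathrm{depth}(z_j)$. The path $Q_i$ avoids $y_j$ and $z_j$, so $z_j\notin N[Q_i]$. Thus the last vertex $x$ of $Q_j$ in $N[Q_i]$ has a neighbor outside $N[Q_i]$. By Lemma \ref{lm:ends}, $x$ is within distance $t$ of the root or of $z_i$. In the second case $\mathrm{depth}(x)\ge\mathrm{depth}(z_j)-t$, so $x$ is also within distance $t$ of $z_j$, contrary to the choice of the tips. Hence $\mathrm{depth}(x)\le t$.

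It follows that the parts of the chosen paths at depths $t+1,t+2,t+3$ are pairwise apart. By Lemma \ref{lm:ball} there are at most $k^{t+1}$ of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\mathcal G$ contains every spider, apply Lemma \ref{lm:hard}(a). Otherwise there is a $k\ge2$ such that no member of $\mathcal G$ has an induced spider with $k$ legs. By Lemmas \ref{lm:legbound} and \ref{lm:ends}, the leg number is bounded and $\pi$ is polynomially bounded on $\mathcal G$. Apply Theorem \ref{thm:legs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:F}]
Both $S_{1,3,3}+sP_2$ and $sP_3$ are induced subgraphs of the spider with $s+3$ legs, and of $S_{1,t,t}$ for large $t$. So (a) follows from Theorem \ref{thm:main}.

By Lemma \ref{lm:hard}(a) and (c), the problem is NP-complete unless $F$ is an induced subgraph of a spider, has maximum degree at most three, and is $S_{3,3,3}$-free. If such an $F$ omits the center of the spider, it is an induced subgraph of some $sP_3$. Otherwise the component of the center is an induced subgraph of $S_{2,3,3}$, and every other component has at most two vertices. This proves (b).
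\end{proof}

\section{Polynomial Time Algorithm for Convex and Related Graphs}\label{sec:convex}

Guides can also be found without a bound on $\pi(H)$. Call $H$ \emph{$k$-narrow} if no connected set $C$ has $k+1$ pairwise apart edges $x_iy_i$ with $x_i\in S\cap\partial C$ and $y_i\notin N[C]$.

\begin{prop}
For fixed $k\ge1$, the problem can be solved in time $n^{O(k)}$ on $k$-narrow graphs.
\end{prop}

\begin{proof}
Consider a long segment. Let $J^+=J\cup\{s\in S:N(s)\subseteq J\}$, and let $C$ be the component of $H[J^+]$ that contains $D$. Every vertex of $\partial C$ is sold and has a neighbor in $B\setminus J$. Take a minimal $T\subseteq B\setminus J$ with $\partial C\subseteq N(T)$. Then $T$ is apart from $C$. Each member of $T$ has a neighbor in $\partial C$ that is adjacent to no other member, so $|T|\le k$.

Now $C$ is the component of $H-N(T)$ that contains $b^*$. Hence $T$ and $b^*$ determine
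\[
U=(C\cap B)\cup N(T)\cup N(b^*).
\]
Conditions (G1) and (G3) are clear. The sets $N(s^*)$ and $B\cap\partial D$ lie in $C\cap B$. By Lemma \ref{lm:tidy}, a vertex of $S\cap\partial D$ outside $N(b^*)$ is not in $J^+$, so it lies in $\partial C\subseteq N(T)$. Thus (G2) holds. Apply Theorem \ref{thm:general} to the $O(n^{k+1})$ sets of this form.
\end{proof}

Suppose that $B$ is the vertex set of a tree with $k$ leaves in which each $N(s)$, $s\in S$, is a subtree. Then $H$ is $k$-narrow. Indeed, $N[C]\cap B$ is a subtree, which we contract to a root. The set $N(x_i)$ contains the tree path from the root to $y_i$, so no $y_j$ is an ancestor of another $y_i$. The case $k=2$ gives a new proof for convex graphs \cite{GHKW19}, and so for bipartite permutation graphs \cite{RKMR15}. Larger values of $k$ are related to the bounded branching studied in \cite{BBMP}.

\section{General Strategy}\label{sec:general}

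In this section $H$ is an arbitrary bipartite graph. We build a library of blocks that eventually contains every segment. A long segment is the concatenation of two shorter ones, so we could keep adding concatenations, but the library would grow too fast. Two facts keep it small. First, a segment can be rebuilt greedily from its heaviest prefix. Second, for a given guide and given end vertices, only $n$ candidates for that prefix need to be kept.

The first fact is an exchange argument of the kind used in \cite{T11,GHKW19,JPSVW23}.

\begin{lemma}\label{lm:greedy}
Let $\rho$ be a segment $(i,j)$ of negative weight. Let $\rho'\ne\rho$ be a block of negative weight on a set $D'\subseteq V\setminus I$ such that $I\cup D'$ is an ideal. Then $\Phi(\rho)<\Phi(\rho')$.
\end{lemma}

\begin{proof}
Otherwise the heaviest set $X$ that is a prefix of exactly one of $\rho,\rho'$ is a prefix of $\rho$. Write $I\cup X=\sigma_p$.

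We claim that $D'\not\subseteq X$. If $D'\subseteq X$, then $D'$ is an ideal of $D$ of negative weight. So it contains the last vertex $v$ of $\rho$, and $X=D$. The prefix $D\setminus\{v\}$ of $\rho$ is heavier than $X$, so it is also a prefix of $\rho'$. Thus $D'=X$, which is impossible since $X$ is not a prefix of $\rho'$.

Every proper ideal of $D'$ is heavier than $D'$. Therefore
\[
w(\sigma_r\cup D')=w(\sigma_r)+w(D')-w(\sigma_r\cap D')\le w(\sigma_r)\qquad(r\ge i),
\]
and by the claim the inequality is strict for $r=p$.

Follow $\sigma$ up to $I$, then follow $\rho'$, and then list the remaining vertices as in $\sigma$. For $r\ne p$, let $Y_r=\sigma_r$ if $r\le i$ or if $\sigma_r\setminus I$ is a prefix of $\rho'$, and let $Y_r=\sigma_r\cup D'$ otherwise. A prefix $I\cup\rho'_a$ of the new ordering is one of the $Y_r$ if $\rho'_a$ is a prefix of $\rho$, and is lighter than $\sigma_p$ otherwise. Each later prefix is one of the $Y_r$ or is $\sigma_p\cup D'$. This contradicts Lemma \ref{lm:exchange}.
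\end{proof}

Let $\mathcal L$ be a library of blocks and let $Y\subseteq W\subseteq V$. We use two procedures, which correspond to each other under reversal. In both, $D'$ denotes the vertex set of $\rho'$.
\begin{itemize}
\item $\textsc{Forward}(W,Y)$ considers the blocks $\rho'\in\mathcal L$ of negative weight with $D'\subseteq W\setminus Y$ and $B\cap\partial D'\subseteq Y$. It takes the one with least $\Phi(\rho')$, appends it to its output, and adds $D'$ to $Y$. It repeats until no block qualifies.
\item $\textsc{Backward}(W,Y)$ considers the blocks $\rho'\in\mathcal L$ of positive weight with $D'\subseteq Y$ and $S\cap\partial D'\subseteq W\setminus Y$. It takes the one with least $2^{-w(D')}\Phi(\rho')$, prepends it to its output, and removes $D'$ from $Y$. It repeats until no block qualifies.
\end{itemize}

\begin{cor}\label{cor:greedy}
Let $p\le j$, and suppose that $\sigma_j$ is the lightest of $\sigma_p,\dots,\sigma_j$. Suppose that $N[\sigma_j\setminus\sigma_p]\subseteq W$ and that $\mathcal L$ contains every segment $(a,b)$ with $p\le a<b\le j$. Then $\textsc{Forward}(W,\sigma_p\cap W)$ first outputs the vertices of $\sigma$ in positions $p+1,\dots,j$, in order, and reaches $Y=\sigma_j\cap W$. The reversed statement holds for \textsc{Backward}.
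\end{cor}

\begin{proof}
Let $p=r_0<r_1<\dots<r_m=j$ be the indices at which $w(\sigma_p),\dots,w(\sigma_j)$ attains a new minimum. Each $(r_a,r_{a+1})$ is a segment of negative weight, and it qualifies when $Y=\sigma_{r_a}\cap W$. Any other qualifying block satisfies the hypotheses of Lemma \ref{lm:greedy}, so the segment is chosen.
\end{proof}

The second fact is the main step. Say that a block on $D'$ \emph{straddles} an ideal $M$ if both $M\setminus D'$ and $M\cup D'$ are ideals.

\begin{lemma}\label{lm:prune}
Let $\rho$ be a long segment and let $M$ be an ideal with $I\subseteq M\subseteq J$. Let $\rho^1,\dots,\rho^m$ be blocks on sets $D^1,\dots,D^m$. Suppose that each $\rho^a$ has the same first vertex $u$ and last vertex $v$ as $\rho$, straddles $M$, and satisfies
\[
w(M\setminus D^a)+bg(\rho^a)<w(I)+bg(\rho).
\]
Then $D\not\subseteq D^1\cup\dots\cup D^m$.
\end{lemma}

\begin{proof}
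We may assume that $m\ge1$ and that $\rho^1$ has the largest height, say $h$. Put $\Delta=\bigcup_aD^a$.

Let $Y\supseteq M\cup\{u\}$ be an ideal. The sets $Y\cup\rho^a_r$ are ideals, because $M\cup D^a$ is an ideal and $\rho^a$ is an ordering of $D^a$. We have
\[
w(Y\cup\rho^a_r)=w(Y)+w(\rho^a_r)-w(Y\cap\rho^a_r).
\]
For $0<r<|D^a|$, the set $Y\cap\rho^a_r$ is an ideal of $D^a$ that contains $u$ and not $v$. Its weight is at least $\max(0,w(D^a))$, so $w(Y\cup\rho^a_r)\le w(Y)+h$. For $r=|D^a|$, it contains $u$, so $w(Y\cup D^a)\le w(Y)$. Adding $D^1,\dots,D^m$ in turn, we obtain the first statement below. The second follows by reversal, which preserves blocks and heights.
\begin{itemize}
\item[(i)] If $Y\supseteq M\cup\{u\}$ is an ideal, then $w(Y\cup\Delta)\le w(Y)$. One can pass from $Y$ to $Y\cup\Delta$, adding one vertex at a time, through ideals of weight at most $w(Y)+h$.
\item[(ii)] If $Y\subseteq M\setminus\{v\}$ is an ideal, then $w(Y\setminus\Delta)\le w(Y)$. One can pass from $Y\setminus\Delta$ to $Y$, adding one vertex at a time, through ideals of weight at most $w(Y)+h$.
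\end{itemize}

Let $\ell=w(M\setminus D^1)+bg(\rho^1)$. By the definition of height, both $M\setminus D^1$ and $M\cup D^1$ have weight at most $\ell-h$. Use (ii) to pass from $M\setminus\Delta$ to $M\setminus D^1$, follow $\rho^1$ to $M\cup D^1$, and use (i) to reach $M\cup\Delta$. Every ideal in this chain has weight at most $\ell$. By hypothesis it is lighter than the heaviest prefix $\sigma_p$ with $i\le p\le j$.

Now suppose $D\subseteq\Delta$. Then $I\setminus\Delta=M\setminus\Delta$ and $J\cup\Delta=M\cup\Delta$. Precede the chain by the sets $Y_r=\sigma_r\setminus\Delta$ for $r<i$, and follow it by the sets $Y_r=\sigma_r\cup\Delta$ for $r>j$. By (ii) and (i), these are ideals with $w(Y_r)\le w(\sigma_r)$. After omitting repetitions we have an ordering of $V$ that contradicts Lemma \ref{lm:exchange}.
\end{proof}

A guide lets us see enough of such an ideal $M$. For $U\subseteq V$ define
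\[
U^\circ=\{x\notin U:N(x)\subseteq U\},\qquad W_U=U\cup U^\circ,\qquad Z_U=(U\cap B)\cup(U^\circ\cap S).
\]

\begin{lemma}\label{lm:window}
If $U$ is a guide for a long segment, then $N[D]\subseteq W_U$, and $M=I\cup Z_U$ is an ideal with $I\subseteq M\subseteq J$ and $M\cap W_U=Z_U$.
\end{lemma}

\begin{proof}
By (G2) and (G3), $\partial D\subseteq U$ and $D\setminus U\subseteq U^\circ$. So $N[D]\subseteq W_U$. The set $Z_U$ is an ideal by its definition, and hence so is $M$.

A vertex of $U^\circ$ has no neighbor in $R$, by (G1), and is adjacent to neither $b^*$ nor $s^*$, by (G2). Lemma \ref{lm:tidy} gives $U^\circ\cap S\subseteq J$ and $U^\circ\cap B\cap I=\emptyset$. Condition (G1) says that $U\cap B\subseteq J$ and $U\cap S\cap I=\emptyset$. Thus $Z_U\subseteq J$ and $I\cap W_U\subseteq Z_U$.
\end{proof}

Say that a block $\rho'$ on $D'$ \emph{fits} $U$ if
\[
N[D']\subseteq W_U,\qquad B\cap\partial D'\subseteq Z_U,\qquad S\cap\partial D'\cap Z_U=\emptyset .
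\]
Its \emph{summit} is the union of $Z_U\setminus D'$ and the heaviest prefix of $\rho'$. The weight of the summit is $w(Z_U\setminus D')+bg(\rho')$.

\subsection{Algorithm and Proof of Theorem \ref{thm:general}}

\begin{algorithm}[H]
\caption{\textsc{GuidedBudget}$(H,\mathcal U)$}
\begin{algorithmic}[1]
\State $\mathcal L\gets$ all lists of one vertex
\For{$m=2,\dots,n$}
  \State $\mathcal C\gets$ all blocks that are concatenations of two members of $\mathcal L$; \ $\mathcal L'\gets\emptyset$
  \For{each $U\in\mathcal U$ and each $u,v\in V$}
    \State $\Delta\gets\emptyset$
    \For{each $\rho'\in\mathcal C$ from $u$ to $v$ that fits $U$, by non-decreasing summit weight}
      \If{the vertex set $D'$ of $\rho'$ is not contained in $\Delta$} \Comment{$\rho'$ is \emph{kept}}
        \State $\Delta\gets\Delta\cup D'$; \ $Y\gets$ the summit of $\rho'$
        \State $\alpha\gets\textsc{Backward}(W_U,Y)$; \ $\beta\gets\textsc{Forward}(W_U,Y)$ \Comment{both start from $Y$}
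        \State add to $\mathcal L'$ every contiguous part of $\alpha\beta$ that is a block
      \EndIf
    \EndFor
  \EndFor
  \State $\mathcal L\gets\mathcal L\cup\mathcal L'$
\EndFor
\State \Return $\textsc{Forward}(V,\emptyset)$ followed by $\textsc{Backward}(V,V)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Each kept block enlarges $\Delta$, so at most $n$ blocks are kept for given $m,U,u,v$. Each of them adds at most $n^2$ blocks to the library. Hence $|\mathcal L|\le n+n^6|\mathcal U|$ throughout, and the running time is polynomial in $n$ and $|\mathcal U|$.

We show by induction that after round $m$ the library contains every segment with at most $m$ vertices. This holds initially for $m=1$. Let $\rho$ be a segment $(i,j)$ with $m\ge2$ vertices. Cutting it at the lightest $\sigma_r$ with $i<r<j$ gives two shorter segments. So $\rho\in\mathcal C$ in round $m$, by induction and Lemma \ref{lm:block}.

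Consider the iteration in which $U$ is a guide for $\rho$ and $u,v$ are the ends of $\rho$. Let $M$ be given by Lemma \ref{lm:window}, and let $\sigma_p$ be the heaviest of $\sigma_i,\dots,\sigma_j$. Then $\rho$ fits $U$. Since $Z_U\setminus D=I\cap W_U$, its summit is $\sigma_p\cap W_U$.

If a block $\rho'$ on $D'$ fits $U$, then $M$ contains $B\cap\partial D'$ and avoids $S\cap\partial D'$, so $\rho'$ straddles $M$. Moreover, $w(M\setminus D')+bg(\rho')$ is its summit weight plus $w(M\setminus W_U)$, and the last term does not depend on $\rho'$. By Lemma \ref{lm:prune}, the scanned blocks with lighter summits than $\rho$ do not cover $D$. Therefore either $\rho$ is kept, or an earlier block with the same summit weight is kept. Distinct sets have distinct weights, so in both cases the algorithm runs the two procedures from $Y=\sigma_p\cap W_U$.

Since $i<p<j$, all segments between $i$ and $p$, and between $p$ and $j$, are already in $\mathcal L$. By Corollary \ref{cor:greedy}, $\alpha$ ends with positions $i+1,\dots,p$ of $\sigma$, and $\beta$ begins with positions $p+1,\dots,j$. So $\rho$ is added to the library. This completes the induction.

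Finally, by Lemma \ref{lm:lightest} the lightest ideal is a prefix $\sigma_q$. By Corollary \ref{cor:greedy}, $\textsc{Forward}(V,\emptyset)$ outputs the first $q$ vertices of $\sigma$. It then stops, because a further block would give a lighter ideal. By reversal, $\textsc{Backward}(V,V)$ outputs the last $n-q$ vertices. The algorithm returns $\sigma$.
\end{proof}

\section{Future Work and Open Problems}

We have not classified all hereditary classes. For one forbidden graph $F$, the cases left open are the induced subgraphs of $S_{2,3,3}+sP_2$ that contain $S_{2,2,2}$. The first case to decide is that of $S_{2,2,2}$-free graphs. More generally, can the dependence on $\pi(H)$ be removed from Theorem \ref{thm:legs}?

The classification must be different for weights $\pm1$, since trees are then tractable \cite{RKMR15}. It would be interesting to know for which $t\ge8$ that version is polynomial on $P_t$-free graphs. Finally, our exponents are large, and a direct construction of guides for $P_7$-free graphs might give a much faster algorithm.

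\begin{thebibliography}{99}
\bibitem{AK78} H. M. Abdel-Wahab and T. Kameda. Scheduling to minimize maximum cumulative cost subject to series-parallel precedence constraints. \emph{Operations Research} 26 (1978), 141--158.
\bibitem{ACPRS21} T. Abrishami, M. Chudnovsky, M. Pilipczuk, P. Rz\c{a}\.zewski and P. Seymour. Induced subgraphs of bounded treewidth and the container method. \emph{SODA} 2021.
\bibitem{BS91} D. Bienstock and P. Seymour. Monotonicity in graph searching. \emph{Journal of Algorithms} 12 (1991), 239--245.
\bibitem{BBMP} T. Boury, L. Bulteau, B. Marchand and Y. Ponty. Bipartite independent set reconfiguration: general and RNA-inspired parameterized algorithms. Extended version of \cite{BMP21}.
\bibitem{BMP21} L. Bulteau, B. Marchand and Y. Ponty. A new parametrization for independent set reconfiguration and applications to RNA kinetics. \emph{IPEC} 2021, LIPIcs 214, 11:1--11:15.
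\bibitem{GJ79} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GV97} V. Giakoumakis and J.-M. Vanherpe. Bi-complement reducible graphs. \emph{Advances in Applied Mathematics} 18 (1997), 389--402.
\bibitem{GHKW19} M. Gottschau, F. Happach, M. Kaiser and C. Waldmann. Budget minimization with precedence constraints. arXiv:1905.13740.
\bibitem{HW87} D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry} 2 (1987), 127--151.
\bibitem{JPSVW23} C. Jin, M. Purohit, Z. Svitkina, E. Vee and J. R. Wang. New tools for peak memory scheduling. arXiv:2312.13526.
\bibitem{MTSC09} J. Ma\v nuch, C. Thachuk, L. Stacho and A. Condon. NP-completeness of the direct energy barrier problem without pseudoknots. \emph{DNA} 15, 2009.
\bibitem{MS79} C. L. Monma and J. B. Sidney. Sequencing with series-parallel precedence constraints. \emph{Mathematics of Operations Research} 4 (1979), 215--224.
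\bibitem{P76} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Science} 22 (1976), 1268--1272.
\bibitem{RKMR15} Akbar Rafiey, J. Kinne, J. Ma\v nuch and Arash Rafiey. Ordering with precedence constraints and budget minimization. arXiv:1507.04885.
\bibitem{T11} H. Tamaki. A polynomial time algorithm for bounded directed pathwidth. \emph{WG} 2011.
\end{thebibliography}

\end{document}
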